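# Connected vertex cover is polynomial in graphs with few minimal separators, in $P_6$-free graphs and in long-hole-free graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a minimum-weight connected vertex cover of a connected graph can be computed in time polynomial in the size of the input and in the number of minimal separators of the graph. This answers a question of Fomin, Todinca and Villanger, and it applies in particular to weakly chordal graphs and circle graphs. The method also gives polynomial algorithms in graphs with no induced path on six vertices and in graphs with no induced cycle of length at least five. In hypergraphs whose incidence graph has polynomially many minimal separators, it solves the vertex cover and weak connected vertex cover problems. In contrast, we show that connected feedback vertex set is NP-complete in weakly chordal graphs.

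*Keywords:* Connected vertex cover; Minimal separators; Potential maximal cliques; Weakly chordal graphs; $P_6$-free graphs; Hypergraphs

## 1. Introduction

Let $G=(V,E)$ be a connected graph. A set $C\subseteq V$ is a *connected vertex cover* if it contains an end of every edge and induces a connected subgraph. The problem MinCVC asks for such a set of minimum size. In *weighted* MinCVC, the vertices have integer weights, written in binary and possibly negative, and the total weight is to be minimized. Without the connectivity requirement we get the vertex cover problem MinVC.

Escoffier, Gourvès and Monnot [8] solved MinCVC in chordal graphs, and asked about its complexity in the other classes where MinVC is polynomial. Many such classes are handled by one method, dynamic programming over minimal triangulations. In its usual form, this method does not control the connectivity of the cover, because the separators it uses are large and can be connected in exponentially many ways. We show how to overcome this difficulty.

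### 1.1. Previous related works

MinCVC is NP-hard [12]. It remains so in bipartite graphs [9] and in line graphs [20], although MinVC is polynomial in both classes. Besides chordal graphs, the known polynomial cases include AT-free graphs [19], $sP_2$-free graphs [5] and $(sP_1+P_5)$-free graphs [15]. The last paper leaves open the case of $P_6$-free graphs.

Bouchitté and Todinca [3,4] introduced potential maximal cliques. Using them, Fomin and Villanger [11] showed that MinVC and feedback vertex set are polynomial in every class of graphs with polynomially many minimal separators. Fomin, Todinca and Villanger [10] extended this to a large family of problems, and asked whether connected vertex cover can also be handled.

Montealegre and Todinca [18] solved the connected versions of vertex cover and feedback vertex set when all minimal separators and potential maximal cliques are unions of a bounded number of cliques. This covers chordal and circular-arc graphs. They left both problems open for graphs with polynomially many minimal separators, and even for weakly chordal graphs. They also asked for the complexity of red-blue domination in bipartite graphs with polynomially many minimal separators.

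For MinVC, the method has been extended to some classes with exponentially many minimal separators: $P_5$-free graphs [17], $P_6$-free graphs [13] and long-hole-free graphs [1]. We use the families of sets built in [1,13] as black boxes. We also borrow from [1] the idea of making the optimum unique and storing explicit partial solutions. Our notion of carving is adapted from the carvers of [6].

### 1.2. Our contribution

The usual method chooses a tree decomposition whose bags contain at most one vertex outside the optimal cover $C$. We use such a decomposition only as a source of subsets of $C$. The dynamic programming follows a second decomposition, which induces a minimal triangulation of $G[C]$. Its bags may contain many vertices outside $C$, but the first decomposition identifies them. At each bag, and for each division of the rest of the graph into two non-adjacent sides, one side alone connects all the cover vertices of the bag. Two partial solutions can therefore replace the exponentially many connection patterns.

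- Section 2 proves these structural properties, and Section 3 turns them into a generic algorithm.
- In Section 4, we obtain the main result: weighted MinCVC is solvable in time polynomial in the input size and the number of minimal separators (Theorem 8).
- In Section 5, we show that weighted MinCVC is polynomial in $P_6$-free graphs and in long-hole-free graphs (Theorem 14).
- Section 6 solves weighted vertex cover and weighted weak connected vertex cover in hypergraphs whose incidence graph has polynomially many minimal separators. The first of these problems is red-blue domination.
- In Section 7, we prove that connected feedback vertex set is NP-complete in weakly chordal graphs. Together with the previous results, this settles all the questions of [18] recalled above.
- Section 8 lists some open questions.

All the algorithms are deterministic. Their polynomial running times have large degree, and we do not try to optimize them.

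**Notations.** Graphs are finite and simple. The input $G=(V,E)$ of MinCVC is connected and has $n\ge 2$ vertices. For $X\subseteq V$, $N(X)$ is the set of vertices outside $X$ with a neighbor in $X$, and $N[X]=X\cup N(X)$. We identify components with their vertex sets. Two disjoint sets are *anticomplete* if no edge joins them.

A graph is *$P_k$-free* if it has no induced path on $k$ vertices. A *long hole* is an induced cycle of length at least 5, and a *long antihole* is an induced subgraph whose complement is such a cycle. A graph is *weakly chordal* if it has neither.

## 2. Structural properties

A component $D$ of $G-S$ is *full* if $N(D)=S$, and $S$ is a *minimal separator* if $G-S$ has at least two full components. A *triangulation* of $G$ is a chordal supergraph on the same vertex set. It is *minimal* if no proper subgraph of it is a triangulation of $G$. A *potential maximal clique* (PMC) is a maximal clique of some minimal triangulation. Recall that a chordal graph on $n$ vertices has a tree decomposition with at most $n$ nodes whose bags are its maximal cliques.

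**Proposition 1** ([2–4]). *The following assertions hold in every graph $G$:*

(i) *A set $\Omega$ is a PMC iff $G-\Omega$ has no full component and any two non-adjacent vertices of $\Omega$ belong to $N(D)$ for some component $D$ of $G-\Omega$.*

(ii) *If $\Omega$ is a PMC and $D$ is a component of $G-\Omega$, then $N(D)$ is a minimal separator.*

(iii) *All PMCs can be listed in time polynomial in the number of vertices and the number of minimal separators.*

### 2.1. Vertex covers and minimal triangulations

We say that a family $\mathcal R$ of subsets of $V$ *supports* a set $C\subseteq V$ if $G[C]$ has a triangulation in which every clique is contained in some $R\in\mathcal R$ with $R\subseteq C$. For a family $\mathcal F$, let $\mathcal F^-$ consist of the sets obtained from a member of $\mathcal F$ by deleting at most one vertex. Let $\Pi$ be the family of PMCs of $G$. The next lemma is the observation underlying the algorithms for MinVC [11,17].

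**Lemma 2.** *For every vertex cover $C$, there is a minimal triangulation of $G$ in which $V\setminus C$ is independent. Consequently, $\Pi^-$ supports $C$.*

**Proof.** Turning $C$ into a clique gives a split graph, which is chordal. Let $H'$ be a minimal triangulation of $G$ contained in it. Then $V\setminus C$ is independent in $H'$, so each maximal clique $\Omega$ of $H'$ satisfies $\Omega\cap C\in\Pi^-$. The triangulation $H'[C]$ shows that $\Pi^-$ supports $C$. □

We now build the second decomposition. The extension step in the proof goes back to [11].

**Lemma 3.** *If $\mathcal R$ supports a non-empty set $C$, then $G$ has a tree decomposition with at most $n$ nodes in which every bag $\Omega$ has the following properties:*

(i) *$\Omega$ is a PMC of $G$.*

(ii) *$\Omega\cap C$ is contained in a PMC of $G[C]$.*

(iii) *There is $R\in\mathcal R$ with $\Omega\cap C\subseteq R\subseteq C$.*

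**Proof.** Let $H_1$ be a triangulation of $G[C]$ showing that $\mathcal R$ supports $C$. Let $H_0$ be a minimal triangulation of $G[C]$ contained in $H_1$. Add the vertices of $V\setminus C$ to $H_0$ and make each of them adjacent to all other vertices. The result is a triangulation of $G$, so it contains a minimal triangulation $H$ of $G$.

The graph $H[C]$ is chordal and lies between $G[C]$ and $H_0$. Hence $H[C]=H_0$. Take a tree decomposition whose bags are the maximal cliques of $H$. Property (i) holds by definition. For each bag $\Omega$, the set $\Omega\cap C$ is a clique of $H_0$, which gives (ii). It is also a clique of $H_1$, which gives (iii). □

### 2.2. Connected vertex covers and potential maximal cliques

**Lemma 4.** *Let $C$ be a connected vertex cover of $G$.*

(i) *Every PMC of $G$ meets $C$.*

(ii) *Let $Q$ be a non-empty subset of a PMC of $G[C]$, and let $C\setminus Q$ be the union of two anticomplete, possibly empty, sets $X_1$ and $X_2$. Then, for some $i\in\{1,2\}$, the set $Q$ lies in a single component of $G[Q\cup X_i]$.*

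**Proof.** For (i), suppose that a PMC $\Omega$ avoids $C$. Then $C$ lies in one component $D$ of $G-\Omega$. Every vertex of $\Omega$ has a neighbor, and this neighbor is in $C$. So $D$ is full, contrary to Proposition 1(i).

For (ii), write $x\sim_i y$ when $x,y\in Q$ lie in the same component of $G[Q\cup X_i]$. By Proposition 1(i) applied to $G[C]$, two distinct vertices of $Q$ are adjacent or are joined by a path with interior in $C\setminus Q$. This interior lies in $X_1$ or in $X_2$. Thus every pair of $Q$ is related by $\sim_1$ or by $\sim_2$.

If $\sim_1$ has one class, we are done. Otherwise, vertices in different classes of $\sim_1$ are related by $\sim_2$. By transitivity, $\sim_2$ has one class. □

## 3. A generic algorithm

Number the vertices $v_1,\dots,v_n$ and replace each weight $w(v_i)$ by $2^n w(v_i)+2^{i-1}$. Distinct subsets now have distinct weights, and the new optimum is also optimal for the original weights. In Sections 3–5, $C$ denotes this unique optimal connected vertex cover, and $I=V\setminus C$.

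### 3.1. Pruning partial solutions

A *frame* is a pair $(Q,T)$ of disjoint subsets of $V$ with $Q\neq\emptyset$. It is *correct* if $Q\subseteq C$ and $T\subseteq I$. The *components of the frame* are those of $G-(Q\cup T)$.

Let $W$ be a union of components of a frame $(Q,T)$. A set $X\subseteq W$ is *admissible* for $W$ if $Q\cup X$ covers every edge with an end in $W$, and every component of $G[Q\cup X]$ meets $Q$. The *pattern* of $X$ is the partition of $Q$ defined by these components.

Fix an integer $d\ge1$. Given a family $\mathcal Y$ of subsets of $W$, the procedure $\mathtt{Prune}(\mathcal Y;Q,T,W)$ discards the non-admissible sets. Among the others, it keeps the following ones when they exist:

- the lightest set;
- the lightest set with pattern $\{Q\}$;
- if $G[Q]$ has at most $d$ components, the lightest set with each pattern.

Every class of a pattern is a union of components of $G[Q]$, so at most $d^d+2$ sets are kept.

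We call a correct frame *safe* if $Q$ is contained in a PMC of $G[C]$, or if $G[Q]$ has at most $d$ components.

**Lemma 5.** *If $(Q,T)$ is safe and $C\cap W\in\mathcal Y$, then $\mathtt{Prune}(\mathcal Y;Q,T,W)$ keeps $C\cap W$.*

**Proof.** Set $W'=V\setminus(W\cup Q\cup T)$, $X^*=C\cap W$ and $X'=C\cap W'$. Since the frame is correct, $C\cap N[W]\subseteq X^*\cup Q$. Hence $X^*\cup Q$ covers the edges with an end in $W$. For the same reason, a shortest path of $G[C]$ from a vertex of $X^*$ to $Q$ stays in $X^*\cup Q$. So $X^*$ is admissible for $W$, and likewise $X'$ is admissible for $W'$.

For any $X$ admissible for $W$, the set $C_X=X\cup Q\cup X'$ is a vertex cover of $G$. It is connected iff the only common coarsening of the patterns of $X$ and $X'$ is $\{Q\}$. By the optimality of $C=C_{X^*}$, the set $X^*$ is therefore the lightest admissible set with its own pattern. This proves the lemma when $G[Q]$ has at most $d$ components, and also when $X^*$ has pattern $\{Q\}$.

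In the remaining case, Lemma 4(ii) shows that $X'$ has pattern $\{Q\}$. Then $C_X$ is connected for every admissible $X$. Hence $X^*$ is the lightest of all admissible sets. □

### 3.2. Assembling the optimum

The algorithm maintains a pool $\mathcal X$ of vertex sets, and creates new sets by pasting together pieces of old ones.

---

$\mathtt{Assemble}_d$. Input: a weighted connected graph $G$ and a family $\mathcal P$ of frames.

1. Let $\mathcal P'$ consist of all frames of the form $(Q_1\cup Q_2,\,T_1\cup T_2)$ with $(Q_1,T_1),(Q_2,T_2)\in\mathcal P$, possibly equal.
2. Let $\mathcal K$ consist of $V$ and all components of frames of $\mathcal P$. Set $\mathcal X:=\{\emptyset,V\}$.
3. Perform $n$ rounds. In each round, for every $(Q,T)\in\mathcal P'$ and every $K\in\mathcal K$, do the following.
   - 3.1. Let $D_1,\dots,D_k$ be the components of $(Q,T)$ contained in $K$. Set $\mathcal Y:=\{\emptyset\}$.
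   - 3.2. For $i=1,\dots,k$, set
     $$\mathcal Y:=\mathtt{Prune}\big(\{Y\cup(X\cap D_i): Y\in\mathcal Y,\ X\in\mathcal X\};\ Q,\ T,\ D_1\cup\dots\cup D_i\big).$$
   - 3.3. Add $Y\cup Q$ to $\mathcal X$ for every $Y\in\mathcal Y$.
4. Output the lightest connected vertex cover of $G$ that belongs to $\mathcal X$.

---

The pool never has more than $2+n|\mathcal P'||\mathcal K|(d^d+2)$ members. Thus, for fixed $d$, the running time is polynomial in the input size and $|\mathcal P|$.

We say that a correct frame $(Q,T)$ *carves* a set $\Omega\subseteq V$ if:

- $\Omega\cap C\subseteq Q$; and
- $T$ contains every vertex of $\Omega\cap I$ that has neighbors outside $Q$ in two different components of $G-\Omega$.

**Lemma 6.** *If a frame carves $\Omega$ and $K$ is one of its components, then $K\cap C$ meets at most one component of $G-\Omega$.*

**Proof.** Let $(Q,T)$ be the frame. The set $K\cap C$ avoids $\Omega$, so any $u\in K\cap\Omega$ belongs to $I\setminus T$. The neighbors of $u$ in $K$ belong to $C\setminus Q$ and hence avoid $\Omega$. As $u\notin T$, they all lie in one component of $G-\Omega$. Therefore a path in $G[K]$ cannot visit two components of $G-\Omega$. □

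**Theorem 7.** *Suppose that $G$ has a tree decomposition with at most $n$ nodes satisfying one of the following conditions:*

(A) *For every bag $\Omega$, the pair $(\Omega\cap C,\Omega\cap I)$ is a safe frame belonging to $\mathcal P$.*

(B) *Every bag is carved by a frame $(Q,T)\in\mathcal P$ such that $G[Q]$ has at most $d/2$ components.*

*Then $\mathtt{Assemble}_d$ outputs $C$.*

**Proof.** Let $\Omega_t$ be the bag of a node $t$, and let $\pi_t$ be the frame given by (A) or (B). In both cases $\pi_t$ is safe and carves $\Omega_t$. Call a set $K$ *solved* once the pool contains a set $X$ with $X\cap K=C\cap K$. Subsets of solved sets are solved, and singletons are solved from the start.

Root the tree. For the root $t$, set $U_t=V$. For a node $t$ with parent $p$, let $U_t$ be the set of vertices outside $\Omega_p$ that occur in a bag of the subtree rooted at $t$. By the properties of tree decompositions, this set is a union of components of $G-\Omega_p$. Moreover, for every node $t$,
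$$U_t\setminus\Omega_t=\bigcup_{t'\text{ child of }t}U_{t'}. \tag{1}$$

If $t$ is the root, the only *$t$-piece* is $V$. If $t$ has parent $p$, a $t$-piece is a component of $\pi_p$ that meets $C\cap U_t$. Every $t$-piece $K$ belongs to $\mathcal K$, and $K\cap C\subseteq U_t$ by Lemma 6. We prove by induction on the height $h$ of $t$, leaves having height 0, that every $t$-piece is solved after $h+1$ rounds.

Let $K$ be a $t$-piece. Set $\sigma=\pi_t$ if $t$ is the root or if we are in case (A). Otherwise, let $\sigma$ be the coordinatewise union of $\pi_p$ and $\pi_t$. In all cases, $\sigma=(Q,T)$ is a safe frame of $\mathcal P'$. Let $D$ be a component of $\sigma$ that meets $K$.

First, we show that $D\subseteq K$. This is clear if $K=V$ or if $\sigma$ contains $\pi_p$. In the remaining case we are in (A), so $K$ is a component of $G-\Omega_p$ contained in $U_t$, and $D$ is a component of $G-\Omega_t$. By (1), $D$ meets $U_{t'}$ for some child $t'$, and so $D\subseteq U_{t'}\subseteq U_t$. Thus $D$ avoids $\Omega_p$, and $D\subseteq K$.

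Next, we show that $D$ is solved after $h$ rounds. We may assume $|D|\ge2$. Then $D$ contains an edge, and hence a vertex $x\in C$. We have $x\in U_t$, and $x\notin\Omega_t$ because $\Omega_t\cap C\subseteq Q$. By (1), $x\in U_{t'}$ for some child $t'$. The component of $\pi_t$ containing $D$ is therefore a $t'$-piece, and the induction hypothesis applies to it.

Now consider the pair $(\sigma,K)$ in round $h+1$. By Lemma 5 and induction on $i$, the family $\mathcal Y$ contains $C\cap(D_1\cup\dots\cup D_i)$ after iteration $i$ of step 3.2. Since $K\subseteq D_1\cup\dots\cup D_k\cup Q\cup T$ and $\sigma$ is correct, step 3.3 solves $K$.

The root has height at most $n-1$. Hence $V$ is solved after $n$ rounds, which means that $C\in\mathcal X$. □

## 4. Graphs with few minimal separators

**Theorem 8.** *Weighted MinCVC can be solved in time polynomial in the input size and in the number of minimal separators of the input graph.*

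**Proof.** List the family $\Pi$ of PMCs using Proposition 1(iii), and run $\mathtt{Assemble}_1$ with
$$\mathcal P=\{(\Omega\cap R,\ \Omega\setminus R):\ \Omega\in\Pi,\ R\in\Pi^-,\ \Omega\cap R\ne\emptyset\}.$$
Since $|\mathcal P|\le(n+1)|\Pi|^2$, the running time is as claimed.

By Lemma 2, $\Pi^-$ supports $C$. Consider a bag $\Omega$ of the decomposition given by Lemma 3. We have $\Omega\in\Pi$, and $\Omega\cap C\neq\emptyset$ by Lemma 4(i). By Lemma 3(iii), $\Omega\cap C=\Omega\cap R$ for some $R\in\Pi^-$. Thus $(\Omega\cap C,\Omega\cap I)\in\mathcal P$, and this frame is safe by Lemma 3(ii). Condition (A) of Theorem 7 holds. □

Weakly chordal graphs [3] and circle graphs [16] have $O(n^2)$ minimal separators. We deduce:

**Corollary 9.** *Weighted MinCVC is polynomial in weakly chordal graphs, hence in chordal bipartite graphs, and in circle graphs.*

We can also require the cover to contain a prescribed set of vertices, by giving these vertices sufficiently negative weights. So Theorem 8 also holds for the pre-extension problem considered in [8].

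## 5. $P_6$-free graphs and long-hole-free graphs

Two cliques of equal size joined by a perfect matching form a graph that belongs to both classes and has exponentially many minimal separators. We can no longer list all the bags, and we use condition (B) instead. We need the following known results. Statement numbers refer to the arXiv versions.

**Proposition 10.**

(i) ([13, Theorem 2]) *For a $P_6$-free graph, one can compute in polynomial time a family $\mathcal F$ with the following property. For each maximal independent set $M$, some minimal triangulation adds no edge at a vertex of $M$ and has all its maximal cliques in $\mathcal F$.*

(ii) ([1, Theorem 1.6]) *For a long-hole-free graph, one can compute in polynomial time a family $\mathcal F$ with the following property. For each independent set $M$ and each PMC $\Omega$, some $F\in\mathcal F$ satisfies $\Omega\subseteq F$ and $F\cap M=\Omega\cap M$.*

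(iii) ([14] and [7, Theorem 4.6]) *There is an absolute integer constant $\gamma$, which we take to be at least 4, such that every PMC of a $P_7$-free or long-hole-free graph is contained in $N[Z]$ for a set $Z$ of at most $\gamma$ vertices.*

(iv) ([7, Lemmas 4.1 and 4.3]) *In a long-hole-free graph, an independent subset of a PMC $\Omega$ with at least two vertices lies in $N(D)$ for some component $D$ of $G-\Omega$. An independent subset of a minimal separator has a common neighbor in each full component.*

(v) ([13, Lemma 17]) *Let $\le_1,\le_2$ be quasi-orders on a non-empty finite set such that every pair is comparable in at least one of them. Then some element $u_0$ satisfies, for every $u$, either $u_0\le_1u$ or $u_0\le_2u$.*

In both (i) and (ii), the family $\mathcal F^-$ supports $C$. For (i), extend $I$ to a maximal independent set and restrict the resulting triangulation to $C$. For (ii), apply the statement with $M=I$ to the maximal cliques of the triangulation of Lemma 2, and again restrict to $C$. In each case, the members of $\mathcal F$ that are used contain at most one vertex of $I$.

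### 5.1. Independent subsets of potential maximal cliques

Our aim is to describe the set $T$ of a carving frame by a bounded amount of data. We begin with two lemmas on $P_6$-free graphs.

**Lemma 11.** *Let $G$ be $P_6$-free, let $A$ be a non-empty connected set, and let $F\subseteq V\setminus N[A]$. If $J\subseteq N(A)\cap N(F)$ is independent, then $J\subseteq N(Z)$ for some $Z\subseteq A\cup F$ with $|Z|\le4$.*

**Proof.** Fix $p\in A$ and set $J'=J\setminus N(p)$. We may assume $J'\ne\emptyset$. For $u\in J'$, let $A_u$ be the component of $G[A\setminus N(u)]$ containing $p$, and let $F_u=N(u)\cap F$.

We claim that for $u,u'\in J'$, either $A_u,A_{u'}$ or $F_u,F_{u'}$ are comparable by inclusion. Suppose not. Since $A_u\not\subseteq A_{u'}$, the vertex $u'$ has a neighbor in $A_u$. Similarly, $u$ has a neighbor in $A_{u'}$. Choose $f\in F_u\setminus F_{u'}$ and $f'\in F_{u'}\setminus F_u$.

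Assume first that $f$ and $f'$ are adjacent. As $u'$ is not adjacent to $p$, there is an edge $zz'$ in $A_u$ such that $u'$ is adjacent to $z$ and not to $z'$. Then $z',z,u',f',f,u$ is an induced $P_6$.

Assume now that $f$ and $f'$ are not adjacent. The connected set $A_u\cup A_{u'}$ contains neighbors of both $u$ and $u'$, but no common neighbor. A shortest path from $u$ to $u'$ through this set has at least four vertices. Adding $f$ and $f'$ at its ends gives an induced path with at least six vertices. This proves the claim.

By Proposition 10(v), there is $u_0\in J'$ such that each $u\in J'$ satisfies $A_u\subseteq A_{u_0}$ or $F_{u_0}\subseteq F_u$. Choose $f_0\in F_{u_0}$. Let $P$ be a shortest path in $G[A]$ from $p$ to $N(u_0)$, and let $v$ be its last vertex. The path $P$ followed by $u_0,f_0$ is induced, so $P$ has at most three vertices.

If $u\in J'$ is not adjacent to $f_0$, then $A_u\subseteq A_{u_0}$, and so $v\notin A_u$. Hence $u$ has a neighbor on $P$. We take $Z=V(P)\cup\{f_0\}$. □

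A *3-matching* between two disjoint sets $J$ and $F$ consists of three disjoint edges $u_if_i$, with $u_i\in J$ and $f_i\in F$, whose six ends induce no other edge.

**Lemma 12.** *Let $G$ be $P_6$-free, let $b\in V$, and let $A\subseteq F\subseteq V\setminus N[b]$, where $A$ is non-empty and connected. If $J\subseteq N(A)\cap N(b)$ is independent, then there is $Z\subseteq F$ with $|Z|\le3$ such that no 3-matching exists between $J\setminus N(Z)$ and $F$.*

**Proof.** Fix $p\in A$. We may assume that a 3-matching between $J\setminus N(p)$ and $F$ exists. For such a matching $M=\{u_1f_1,u_2f_2,u_3f_3\}$, let $A_M$ be the component of $G[A\setminus N(\{u_1,u_2,u_3\})]$ containing $p$. Choose $M$ with $|A_M|$ maximum.

No vertex $a\in A_M$ is adjacent to $f_1$. Otherwise, for $j=2,3$, the path $a,f_1,u_1,b,u_j,f_j$ forces $a$ to be adjacent to $f_j$. But then $u_1,b,u_2,f_2,a,f_3$ is an induced $P_6$.

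Since $u_1$ has a neighbor in $A$, we have $A_M\neq A$. Choose $v\in A\cap N(A_M)$ and set $Z=\{p,v,f_1\}$. Let $u\in J\setminus N(Z)$. If $u$ had a neighbor in $A_M$, there would be an edge $zz'$ in $A_M$ with $u$ adjacent to $z$ and not to $z'$. Then $z',z,u,b,u_1,f_1$ would be an induced $P_6$.

Thus $J\setminus N(Z)$ is anticomplete to $A_M\cup\{v\}$. A 3-matching $M'$ between $J\setminus N(Z)$ and $F$ would satisfy $A_{M'}\supseteq A_M\cup\{v\}$, contrary to the choice of $M$. □

**Lemma 13.** *Let $G$ be $P_6$-free or long-hole-free, let $\Omega$ be a PMC, and let $U\subseteq V\setminus\Omega$. Let $J\subseteq\Omega$ be an independent set in which every vertex has neighbors in $U$ in two different components of $G-\Omega$. Then there are at most $4\gamma$ pairs $(z_i,Z_i)$ such that:*

(i) *$J\subseteq\bigcup_i\big(N(z_i)\cap N(Z_i)\big)$.*

(ii) *The vertex $z_i$ lies in a component $D_i$ of $G-\Omega$, and $\emptyset\ne Z_i\subseteq V\setminus N[D_i]$.*

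(iii) *Each $Z_i$ is a singleton or a subset of $U$ with independence number at most 2.*

**Proof.** We may assume $J\ne\emptyset$. If $G$ is long-hole-free, then $J\subseteq N(D)$ for some component $D$ of $G-\Omega$. This follows from Proposition 10(iv) if $|J|\ge2$, and from the hypothesis if $|J|=1$. By Proposition 1(ii), $G-N(D)$ has a full component $A\ne D$. Proposition 10(iv) gives common neighbors $z\in D$ and $a\in A$ of $J$, and the pair $(z,\{a\})$ suffices.

Now let $G$ be $P_6$-free. We first find $Z^*\subseteq V\setminus\Omega$ with $|Z^*|\le\gamma$ and $J\subseteq N(Z^*)$. If $J\subseteq N(A)$ for some component $A$ of $G-\Omega$, apply Lemma 11 with $F=V\setminus(\Omega\cup A)$.

Otherwise, consider $G'=G-(\Omega\setminus J)$. Since $G'-J=G-\Omega$, Proposition 1(i) shows that $J$ is a PMC of $G'$. By Proposition 10(iii), $J$ is dominated by at most $\gamma$ vertices of $G'$. A vertex of $J$ dominates no other vertex of $J$, so it can be replaced by one of its neighbors outside $\Omega$. This gives $Z^*$.

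Fix $z\in Z^*$. Let $D$ be its component in $G-\Omega$, and let $A\ne D$ be a full component of $G-N(D)$. Apply Lemma 12 to $J\cap N(z)$, with $b=z$ and $F=V\setminus N[D]$. It gives a set $Z$ of at most three vertices, and we take the pairs $(z,\{y\})$ for $y\in Z$.

Let $J'=(J\cap N(z))\setminus N(Z)$. Every vertex of $J'$ has a neighbor in $U\setminus D$, which is a subset of $F$. If $J'\ne\emptyset$, choose an inclusion-minimal $Z'\subseteq U\setminus D$ with $J'\subseteq N(Z')$. Each vertex of $Z'$ has a neighbor in $J'$ that is adjacent to no other vertex of $Z'$. Three pairwise non-adjacent vertices of $Z'$ would therefore give a 3-matching between $J'$ and $F$. So $Z'$ has independence number at most 2, and we take the pair $(z,Z')$.

We have used at most four pairs for each $z\in Z^*$. □

### 5.2. Construction of the frames

**Theorem 14.** *Weighted MinCVC is polynomial in $P_6$-free graphs and in long-hole-free graphs.*

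**Proof.** Compute $\mathcal F$ by Proposition 10(i) or (ii), and set $\mathcal R=\mathcal F^-$. Let $H_1$ be a triangulation of $G[C]$ showing that $\mathcal R$ supports $C$. Let $\Omega$ be a bag of the decomposition given by Lemma 3. We construct a frame that carves $\Omega$.

Choose $R\in\mathcal R$ with $\Omega\cap C\subseteq R\subseteq C$. Both graph classes are hereditary, so Proposition 10(iii) applies to $G[C]$. By Lemma 3(ii), there is thus a non-empty $Z_0\subseteq C$ with $|Z_0|\le\gamma$ and $\Omega\cap C\subseteq N[Z_0]$. Set
$$Q=Z_0\cup\big(R\cap N(Z_0)\big). \tag{2}$$
Then $\Omega\cap C\subseteq Q\subseteq C$, and $G[Q]$ has at most $\gamma$ components.

The set $U=C\setminus Q$ avoids $\Omega$. Let $J$ consist of the vertices of $\Omega\cap I$ with neighbors outside $Q$ in two different components of $G-\Omega$. These neighbors lie in $U$, because $I$ is independent. So Lemma 13 gives pairs $(z_i,Z_i)$ and components $D_i$.

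We enlarge each $Z_i$ to a set $\widehat Z_i$ with a short description. If $Z_i$ is a singleton, let $\widehat Z_i=Z_i$. Otherwise $Z_i\subseteq U$, and the chordal graph $H_1[Z_i]$ has independence number at most 2. Being perfect, it is covered by two cliques. Hence $Z_i\subseteq R_i\cup R_i'\subseteq C$ for some $R_i,R_i'\in\mathcal R$. Let $X_i$ be a maximal independent set of $G[Z_i]$, so that $|X_i|\le2$ and $Z_i\subseteq N[X_i]$. Set
$$\widehat Z_i=\big((R_i\cup R_i')\cap N[X_i]\big)\setminus Q. \tag{3}$$
This set lies in $U$, so it avoids $N(D_i)\subseteq\Omega$. It also avoids $D_i$, since $X_i\cap N[D_i]=\emptyset$. Thus in both cases $Z_i\subseteq\widehat Z_i\subseteq V\setminus N[D_i]$. Finally, set
$$T=\Big(\bigcup_i \big(N(z_i)\cap N(\widehat Z_i)\big)\Big)\setminus Q. \tag{4}$$

A vertex with one neighbor in $D_i$ and another outside $N[D_i]$ belongs to $N(D_i)$. Hence $T\subseteq\Omega\setminus Q\subseteq I$. By Lemma 13(i), $J\subseteq T$. Therefore $(Q,T)$ is a correct frame that carves $\Omega$.

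Equations (2)–(4) determine this frame from $O(\gamma)$ vertices and $O(\gamma)$ members of $\mathcal R$. Let $\mathcal P$ consist of the frames obtained from all choices of these data. It can be listed in polynomial time, and condition (B) of Theorem 7 holds with $d=2\gamma$. □

## 6. Connected vertex cover in hypergraphs

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph with at least two hyperedges, all non-empty. Its *incidence graph* $B$ is the bipartite graph on $V\cup\mathcal E$ in which $v$ is adjacent to $e$ when $v\in e$.

A vertex cover of $\mathcal H$ is a set $S\subseteq V$ meeting every hyperedge. Finding a smallest one is the red-blue domination problem in $B$. Following [8], when $\mathcal H$ is connected, such a set $S$ is a *weak connected vertex cover* if the hypergraph $(S,\{e\cap S:e\in\mathcal E\})$ is connected.

**Theorem 15.** *A minimum-weight vertex cover of $\mathcal H$ can be found in time polynomial in the input size and in the number of minimal separators of $B$. If $\mathcal H$ is connected, the same holds for a minimum-weight weak connected vertex cover.*

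**Proof.** The set $\mathcal E$ is a vertex cover of $B$. A set $S\subseteq V$ is a weak connected vertex cover of $\mathcal H$ iff $B[S\cup\mathcal E]$ is connected. So the second assertion follows from Theorem 8, with $\mathcal E$ prescribed.

For the first assertion, let $B'$ be obtained from $B$ by adding a vertex $a$ adjacent to all of $V$. This reduction is also considered in [18]. A set $S$ is a vertex cover of $\mathcal H$ iff $S\cup\mathcal E\cup\{a\}$ is a connected vertex cover of $B'$.

It remains to count the minimal separators $X$ of $B'$. If $a\in X$, then $X\setminus\{a\}$ is a minimal separator of $B$. If $a\notin X$, then all of $V\setminus X$ lies in the component of $a$. Some full component is then a single hyperedge $e$, and $X=N(e)$. So $B'$ has at most $|\mathcal E|$ more minimal separators than $B$, and Theorem 8 applies with $\mathcal E\cup\{a\}$ prescribed. □

A hypergraph is *$\beta$-acyclic* iff its incidence graph is chordal bipartite. Hence:

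**Corollary 16.** *The weighted weak connected vertex cover problem is polynomial in connected $\beta$-acyclic hypergraphs.*

## 7. Connected feedback vertex set

A *connected feedback vertex set* of $G$ is a set $S$ such that $G[S]$ is connected and $G-S$ is a forest. The algorithms of [18] treat this problem together with MinCVC. We show that Theorem 8 does not extend to it, unless P = NP.

**Theorem 17.** *Deciding whether a weakly chordal graph has a connected feedback vertex set of size at most a given integer $k$ is NP-complete.*

**Proof.** The problem is clearly in NP. We reduce from satisfiability of formulas in which each variable has exactly two positive occurrences and one negative occurrence. This restriction is NP-complete by the construction of [21], after negating some variables. Given such a formula with at least one clause, we build $G$ as follows.

- For each clause $c$, create a vertex $p_c$. Let $P$ be the set of these vertices.
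- For each occurrence $o$ of a literal in a clause $c$, create a triangle $a_ob_oe_o$ and the edge $a_op_c$.
- For each variable $x$, with positive occurrences $o_1,o_2$ and negative occurrence $o_3$, create two vertices $y_x^1,y_x^2$. Join $y_x^i$ to $b_{o_i}$ and $b_{o_3}$. Let $Y$ be the set of these vertices, and add all edges between $P$ and $Y$.
- Create two adjacent vertices $r$ and $z$, and join both to all the $a_o$ and $b_o$. Join $r$ to all of $Y$, and $z$ to all of $P$.
- For each $v\in P\cup\{r\}$, create a triangle formed by $v$ and two new vertices.

The second and last items give pairwise disjoint triangles. Let $k$ be their number.

We first check that $G$ is weakly chordal. Suppose that $L$ is a long hole or a long antihole. Within $L$, every vertex has two non-adjacent neighbors and two adjacent non-neighbors. The first property excludes from $L$ the $e_o$ and the new vertices of the last item. Once these are deleted, the non-neighbors of $r$ form the independent set $P$, and those of $z$ form the independent set $Y$. So $L$ also avoids $r$ and $z$.

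In the remaining graph, $a_o$ has degree 2. If $L$ contained $a_o$, it would be a hole containing $p_c,a_o,b_o$ and a neighbor of $b_o$ in $Y$. These four vertices form a cycle, which is impossible. Thus $L$ lies in a bipartite graph with $Y$ as one side, and it is a hole of length at least 6. It contains at least three vertices of $Y$, so it avoids $P$. But $Y$ and the $b_o$ induce a disjoint union of paths, a contradiction.

Given a satisfying assignment, let
$$S=P\cup\{r\}\cup\{a_o: o\text{ is true}\}\cup\{b_o:o\text{ is false}\}.$$
Then $|S|=k$. The set $S$ is connected, since each $p_c$ has a neighbor $a_o\in S$, and $r$ is adjacent to all the $a_o$ and $b_o$. In $G-S$, the vertices $e_o$, the vertices of $Y$ and the new vertices of the last item have degree 1. Deleting them leaves a star centered at $z$. So $G-S$ is a forest.

Conversely, let $S$ be a connected feedback vertex set with $|S|\le k$. It contains exactly one vertex of each of the $k$ triangles and no other vertex. In particular, it avoids $Y\cup\{z\}$. By connectivity, it contains $P\cup\{r\}$, and each $p_c$ has a neighbor $a_o\in S$. Select one such occurrence $o$ in each clause, and note that $b_o\notin S$.

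If a positive occurrence $o_i$ and the negative occurrence $o_3$ of a variable $x$ were both selected, then $z,b_{o_i},y_x^i,b_{o_3}$ would be a cycle of $G-S$. Hence the selected literals can all be made true, and the formula is satisfiable. □

## 8. Conclusion and open questions

Weighted MinCVC is polynomial in every class with polynomially many minimal separators, in $P_6$-free graphs and in long-hole-free graphs. For feedback vertex set, requiring connectivity already makes the problem NP-complete in weakly chordal graphs.

Several questions remain.

(a) Does a polynomial-time computable family that supports every vertex cover always suffice to solve MinCVC in polynomial time? Our proofs also need a way to identify the vertices of a bag that lie outside the cover.

(b) The hard classes of bipartite graphs and line graphs are not closed under edge contraction. Is there a class closed under vertex deletion and edge contraction in which weighted MinVC is polynomial and MinCVC is NP-hard?

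(c) Can MinCVC be solved in weakly chordal graphs or circle graphs within a polynomial time bound of small degree?
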